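# ESTIMATED SAMPLING DISTRIBUTIONS FOR COUNTS: THE LIMITS OF ACCURACY FOR CURVED PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ observations from an exponential family on a finite subset of $\mathbb Z^d$, $d\ge2$, such as a multinomial or several binomials. Let $g(\mu)$ be a smooth function of the mean whose level surfaces have nonzero Gaussian curvature, and let $K_n$ be the exact d.f. of a smooth root for $g(\mu)$. Put $\gamma=\frac12+\frac{d^2-1}{4d}$. At every $\mu$, for infinitely many $n$, no estimate of $K_n$ is locally uniformly more accurate than order $n^{-\gamma}$, whatever smooth corrections are built into the root. For $d=2$ and studentized roots, the local minimax risk in Kolmogorov distance is $n^{-7/8+o(1)}$ at almost every $\mu$, for $n$ in a set of density one. In the same case the minimax Cramér–von Mises risk is evaluated, with its constant, along sample sizes satisfying a Diophantine condition. The estimated Edgeworth expansion attains it and the bootstrap does not. At a randomly chosen $\mu$, the studentized Edgeworth remainder times $n^\gamma$ has an explicit limit law on the space of lattices. This is proved for $d=2$ under a further nondegeneracy condition on $g$, and for every $d$ after a random linear perturbation of $g$. Thus $\gamma$ is the right exponent in every dimension.

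*Key words and phrases.* Sampling distribution, bootstrap, local minimax risk, categorical data, Edgeworth expansion, random lattice.

## 1. Introduction

Let $\bar X$ be the average of $n$ i.i.d. vectors of counts with mean $\mu\in\mathbb R^d$. Inference about a real parameter $g(\mu)$ rests on a root such as $n^{1/2}\{g(\bar X)-g(\mu)\}/s(\bar X)$, where $s$ is the asymptotic standard deviation, and on an estimate of its d.f. $K_n(x,\mu)$.

Beran (1982) treated the estimation of such d.f.'s as a decision problem. For unstudentized roots he proved that the bootstrap and the estimated Edgeworth expansion are both asymptotically minimax. For studentized roots he conjectured that the bootstrap is minimax at rate $n^{-1}$. Because his neighborhoods contain lattice distributions, he smoothed every d.f. before computing the loss, and he asked what survives without that device. For count data this leaves two questions.

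(a) What is the best possible accuracy for estimating the unsmoothed $K_n$?

(b) Are the bootstrap and the Edgeworth estimate still equally good?

Under Cramér's condition the studentized bootstrap has error $O_p(n^{-1})$, and correcting the root yields any power of $n$ (Bhattacharya and Ghosh, 1978; Hall, 1992). For the mean of lattice variables the error is of order $n^{-1/2}$ (Singh, 1981). Between these extremes, the sharp results concern mainly linear statistics. Decrouez and Hall (2013) obtain errors $O(n^{-1+\epsilon})$ for sums of lattice means under Diophantine conditions. Dolgopyat and Fernando (2023) find the order $n^{-d/2}$, and a limit law, for sums of variables with $d+1$ randomly placed atoms. Götze and van Zwet (2006) analyze one particular nonlinear statistic. I know of no earlier determination of the order for parameters with curved level surfaces.

For such parameters the answer to (a) is governed by

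$$\gamma=\frac12+\frac{d^2-1}{4d}\qquad\Big(=\frac78,\ \frac76,\ \frac{23}{16}\ \text{ for } d=2,3,4\Big).\tag{1.1}$$

Theorem 1 gives the lower bound $n^{-\gamma}$, for infinitely many $n$, at every curved point and for every smooth root. Theorems 2 and 3 concern studentized roots with $d=2$. The first identifies the minimax exponent in Kolmogorov distance as $7/8$, for almost all $\mu$ and most $n$. The second evaluates the minimax quadratic risk along suitable sample sizes and answers (b) in the negative. So both parts of Beran's conjecture fail once the smoothing is removed; the smoothed statement is not contradicted. Theorem 4 gives the limit law of the error at a random parameter and shows that, for generic $g$, the exponent (1.1) is attained in every dimension.

As an example, take two independent binomial samples of size $n$ and the log odds ratio $g(\mu)=\operatorname{logit}\mu_1-\operatorname{logit}\mu_2$. Write $V_i=\mu_i(1-\mu_i)$. A level curve $\mu_1=f(\mu_2)$ has

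$$f'=V_1/V_2,\qquad f''=2(\mu_2-\mu_1)V_1/V_2^2,\tag{1.2}$$

so it is curved whenever $\mu_1\ne\mu_2$. A one-sided confidence bound based on a skewness-corrected root has formal coverage error $O(n^{-1})$. By Theorem 4, its true coverage error at a randomly chosen $\mu$ is of exact order $n^{-7/8}$. Further smooth corrections do not even change the limit law of that error.

Section 2 derives the statistical results from four propositions on the Edgeworth remainder, which are proved in Section 3. Several ideas come from lattice point theory. The reduction of a discrepancy to short vectors of a random lattice with independent phases follows Dolgopyat and Fayad (2014). Mean-square averaging goes back to Kendall (1948). The exponential sums of Section 3.3, and the counting of quadruples to bound them, are of the kind used by Iwaniec and Mozzochi (1988).

## 2. Best possible estimates

### 2.1 The model and the form of the remainder

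Let $\mathcal X\subset\mathbb Z^d$, $d\ge2$, be a finite set whose differences generate $\mathbb Z^d$. Let $P_\mu$ be the natural exponential family generated by a measure with support $\mathcal X$, indexed by its mean and having covariance $\Sigma(\mu)$. The choice $\mathcal X=\{0,e_1,\dots,e_d\}$ gives all positive distributions on $d+1$ categories. Counting measure on $\{0,1\}^d$ gives independent binomials.

**ASSUMPTION 1** (at $\mu_0$).

(a) The function $g$ is $C^\infty$ near $\mu_0$ and $\nabla g(\mu_0)\neq0$. The Hessian of $g$ at $\mu_0$, restricted to $\nabla g(\mu_0)^\perp$, is nonsingular.

(b) For $\bar X$ in a fixed neighborhood of $\mu_0$, the root is $R_n=n^{1/2}A(\bar X,g(\mu),n^{-1})$. Here $A(y,\theta,\varepsilon)$ is $C^\infty$ near $(\mu_0,g(\mu_0),0)$, with $A(y,g(y),0)=0$ and $\partial_\theta A(y,g(y),0)=-1/s(y)<0$.

Part (b) covers Wald and signed likelihood ratio roots, and their Cornish–Fisher and Bartlett corrections. Call the root *studentized* if $s^2=\nabla g^T\Sigma\nabla g$.

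Let $K_n(x,\mu)=P_\mu(R_n\le x)$, let $E_n(x,\mu)$ be its formal Edgeworth expansion through order $n^{-d}$, and put $\Delta_n=K_n-E_n$. For a studentized root,

$$E_n(x,\mu)=\Phi(x)+\varphi(x)\sum_{j=1}^{2d}n^{-j/2}p_j(x,\mu),\tag{2.1}$$

where the $p_j$ are polynomials in $x$ with coefficients smooth in $\mu$.

The bootstrap estimate is $\hat K_B=K_n(\cdot,\bar X)$; for a multinomial it is that of Efron (1979). The Edgeworth estimate is $\hat K_E=E_n(\cdot,\bar X)$. Set both equal to $\Phi$ if $\bar X$ falls outside a small fixed neighborhood of $\mu_0$. Let $B_n(\mu_0,c)=\{\mu:|\mu-\mu_0|\le cn^{-1/2}\}$, and write $e(t)=e^{2\pi it}$.

*The boundary.* After permuting and reflecting coordinates, assume $\partial_1g>0$. Write $y=(y_1,y')$. Locally, $A(y,\theta,\varepsilon)\le\rho$ is equivalent to $y_1\le f(y';\theta,\rho,\varepsilon)$ with $f$ smooth. At $(\mu';g(\mu),0,0)$,

$$\nabla f=-\alpha(\mu),\quad \alpha=\frac{(\partial_2g,\dots,\partial_dg)}{\partial_1g},\qquad \partial_\theta f=\frac1{\partial_1g},\qquad \partial_\rho f=\frac{s}{\partial_1g}.$$

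Let $f''$ be the Hessian in $y'$ at this point, and let $\sigma$ be its signature. Since $f''$ is nonsingular, $(\alpha,\theta)$ are local coordinates for $\mu$. In particular, null sets of $\alpha$ pull back to null sets of $\mu$.

For $\beta$ near $\alpha(\mu_0)$, let $f^*(\beta;\theta,\rho,\varepsilon)$ be the stationary value of $f+\beta\cdot y'$. For $k=(q,l)\in\mathbb Z\times\mathbb Z^{d-1}$ with $q\ge1$, define the phase

$$\Psi_k(x,\mu)=nq\,f^*(l/q;\,g(\mu),\,xn^{-1/2},\,n^{-1}),$$

with the value zero where the right side is undefined.

*The lattice.* Put $N=n^{(d-1)/(2d)}$, so that $n^{-\gamma}=n^{-1/2}N^{-(d+1)/2}$. Associate with each $k\in\mathbb Z^d$ the vector

$$v=(v_1,v')=N^{-1}\big(q,\ n^{1/2}\{l-q\alpha(\mu)\}\big).$$

These vectors form a lattice $\Lambda_n(\mu)$ of determinant one. Let $\lambda_n(\mu)$ be the length of its shortest nonzero vector. For $q\ge1$ write $\xi=v'/v_1=n^{1/2}(l/q-\alpha)$.

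*The weights.* Let $u(x,\xi)\in\mathbb R^d$ solve the nonsingular linear system

$$\nabla g\cdot u=sx,\qquad f''u'+x\,\partial_\rho\nabla f+\xi=0.\tag{2.2}$$

With $\varphi_\Sigma$ the $N(0,\Sigma)$ density, set

$$G(x,\xi)=\frac{\varphi_\Sigma(u(x,\xi))}{2\pi|\det f''|^{1/2}},\qquad \Gamma(x,v)=v_1^{-(d+1)/2}G(x,v'/v_1).$$

The scaled remainder $n^\gamma\Delta_n$ will be approximated by

$$Y_L(x,\mu)=2\sum_{v\in\Lambda_n(\mu),\ 0<v_1\le L}\Gamma(x,v)\sin2\pi(\Psi_k+\sigma/8).\tag{2.3}$$

For every $m$, $\Gamma(x,v)\le C_m|v|^{-(d+1)/2}(v_1/|v|)^m$. Hence, when $\lambda_n\ge\delta$, the terms of (2.3) outside a suitable compact subset of $\{v_1>0\}$ have an arbitrarily small absolute sum. Limits in (2.3) may therefore be taken term by term. For large $n$, distinct vectors in such a compact set have distinct values of $q$.

Finally, given $\mu$, put $\mu^t=\mu+te_1/n$. The derivative $\partial_\theta f^*$ equals $\partial_\theta f$ at the stationary point. Thus, for bounded $\xi$, $|x|\le2\log n$ and $|t|\le n^{1/2}$,

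$$\Psi_k(x,\mu^t)=\Psi_k(x,\mu)+qt+O\{q|t|n^{-1/2}(1+|x|)\}.\tag{2.4}$$

A change in $\mu$ too small to be detected rotates every phase. This is the source of all the lower bounds below.

### 2.2 A lower bound for every smooth root

Let $\zeta$ be a smooth probability density supported in $[-1,1]$, and put $T=n^{1/(4d)}$.

**PROPOSITION 1.** *Under Assumption 1, uniformly for bounded $x$ and for $v\in\Lambda_n(\mu_0)$ with $\max(1,|v'|)\le v_1\le n^{1/(8d)}$,*

$$n^\gamma\!\int K_n(x,\mu_0^t)\,e(-qt)\,\zeta(t/T)\frac{dt}T=-i\,\Gamma(x,v)\,e(\Psi_k+\sigma/8)+o(v_1^{-(d+1)/2}).$$

**THEOREM 1.** *Suppose Assumption 1 holds at $\mu_0$. Fix $x$ and $c>0$. There is $c_0>0$ such that, for infinitely many $n$,*

$$\inf_{\hat K}\ \sup_{\mu\in B_n(\mu_0,c)}P_\mu\{|\hat K(x)-K_n(x,\mu)|\ge c_0n^{-\gamma}\}\ge\tfrac13.\tag{2.5}$$

*For almost every such $\mu_0$ and every $\epsilon>0$, (2.5) holds for all large $n$ with $n^{-\gamma-\epsilon}$ in place of $c_0n^{-\gamma}$. Both assertions also hold for estimating the d.f. of $|R_n|$ in Kolmogorov distance.*

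**PROOF.** Take $v$ as in Proposition 1. Then $\Gamma(x,v)\ge c_1v_1^{-(d+1)/2}$ with $c_1>0$. Subtracting the constant $K_n(x,\mu_0)$ from $K_n(x,\mu_0^t)$ changes the integral by $O(T^{-m})$ for every $m$. So for some $|t|\le T$,

$$|K_n(x,\mu_0^t)-K_n(x,\mu_0)|\ge\tfrac12c_1v_1^{-(d+1)/2}n^{-\gamma}.$$

The Kullback–Leibler divergence between the two sample laws is $O(T^2/n)=o(1)$. At one of the two points, therefore, any estimate errs by at least half this difference with probability at least $\frac12-o(1)$.

It remains to find $v$. By Dirichlet's theorem there are pairs $(q,l)$ with $q$ arbitrarily large and $\max_j|l_j/q-\alpha_j|\le q^{-d/(d-1)}$. For $n=\lfloor q^{2d/(d-1)}/d\rfloor$ we get $|v'|\le v_1$ and $1\le v_1\le C$. This proves (2.5).

For almost every $\alpha$ and every $\epsilon>0$, $|l-q\alpha|\ge c_2q^{-1/(d-1)-\epsilon}$ for all $q\ge1$ and all $l$. This gives $\lambda_n\ge c_3N^{-\epsilon}$. By Minkowski's second theorem, $\Lambda_n$ has covering radius $O(N^{(d-1)\epsilon})$. Hence it contains an admissible $v$ with $v_1=O(N^{(d-1)\epsilon})$, which proves the second assertion.

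For $|R_n|$, subtract the formula of Proposition 1 at $-x$ from that at $x$. The difference $\Psi_k(x)-\Psi_k(-x)$ has derivative of exact order $qn^{1/2}$, so it equals $\frac12$ modulo one for some $x\in[1,2]$. At that $x$ the two terms reinforce each other, and the same argument applies. ∎

**REMARK.** The theorem applies to constant estimates, such as the $\chi_1^2$ approximation for $R_n^2$. Since $\gamma<2$ for $d\le6$, Bartlett correction of a likelihood ratio test for a curved scalar parameter cannot achieve its formal accuracy $O(n^{-2})$ locally uniformly in those dimensions. Frydenberg and Jensen (1989) questioned the correction for discrete data on numerical grounds.

### 2.3 Minimax estimates in two dimensions

Let $d=2$, write $\|h\|^2=\int h^2d\Phi$, and define

$$r_\infty(\hat K,\mu)=E_\mu\sup_x|\hat K(x)-K_n(x,\mu)|,\qquad r_2(\hat K,\mu)=E_\mu\|\hat K-K_n(\cdot,\mu)\|^2.$$

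**PROPOSITION 2.** *Let $d=2$. For almost every $\mu_0$ satisfying Assumption 1, there is a set of integers $n$ of density one along which*

$$\sup\{|\Delta_n(x,\mu)|:\ x\in\mathbb R,\ \mu\in B_n(\mu_0,\log n)\}\le n^{-7/8+o(1)}.$$

**THEOREM 2.** *Let $d=2$ and let the root be studentized. For almost every $\mu_0$ satisfying Assumption 1, there is a set of integers $n$ of density one along which, for every $c>0$,*

$$\inf_{\hat K}\ \sup_{B_n(\mu_0,c)}r_\infty(\hat K,\mu)=n^{-7/8+o(1)}.$$

*Both $\hat K_B$ and $\hat K_E$ attain this rate.*

**PROOF.** Theorem 1 gives the lower bound. By Hoeffding's inequality, $\bar X\in B_n(\mu_0,\log n)$ except with probability $O(n^{-m})$ for every $m$. On that event, (2.1) gives $\sup_x|E_n(x,\bar X)-E_n(x,\mu)|=O(n^{-1}\log n)$. Apply Proposition 2 at $\mu$ and at $\bar X$. ∎

Quadratic loss separates the two estimates. Since $G$ is a centered Gaussian function, there are constants $\kappa,\tau>0$, depending on $\mu_0$, such that $2\|G(\cdot,\xi)\|^2=\kappa e^{-\xi^2/(2\tau^2)}$. Put $\dot\alpha=\nabla\alpha(\mu_0)$ and

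$$V_n(z)=\kappa\sum_{v\in\Lambda_n(\mu_0),\,v_1>0}v_1^{-3}\exp\Big\{-\frac{(v_2/v_1-z)^2}{2\tau^2}\Big\},\qquad V_n^*=\max_{|z|\le c|\dot\alpha|}V_n(z).\tag{2.6}$$

**PROPOSITION 3.** *Let $d=2$ and suppose Assumption 1 holds. For fixed $L\ge1$ and $\delta>0$, uniformly over $\mu$ near $\mu_0$ with $\lambda_n(\mu)\ge\delta$,*

$$\|n^{7/8}\Delta_n-Y_L\|^2\le C_\delta/L+o(1),\qquad \|Y_L\|^2=2\sum_{0<v_1\le L}\|\Gamma(\cdot,v)\|^2+o(1).$$

**THEOREM 3.** *Let $d=2$, let Assumption 1 hold at $\mu_0$, and let the root be studentized. Fix $c>0$, and let $n\to\infty$ along a sequence on which $\lambda_n(\mu_0)$ is bounded away from zero. Then $V_n^*$ is bounded away from zero and infinity, and*

$$n^{7/4}\inf_{\hat K}\sup_{B_n(\mu_0,c)}r_2(\hat K,\mu)=V_n^*+o(1),\qquad n^{7/4}\sup_{B_n(\mu_0,c)}r_2(\hat K_E,\mu)=V_n^*+o(1),\tag{2.7}$$

*whereas*

$$n^{7/4}\sup_{B_n(\mu_0,c)}r_2(\hat K_B,\mu)\ge\Big\{1+\frac{\tau}{(\tau^2+\dot\alpha^T\Sigma\dot\alpha)^{1/2}}\Big\}V_n^*-o(1).\tag{2.8}$$

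**PROOF.** The lattices $\Lambda_n(\mu_0)$ stay in a compact set. So on bounded intervals the $V_n$ are equicontinuous and bounded away from zero and infinity. For bounded $h$, the lattice at $\mu_0+n^{-1/2}h$ is obtained from $\Lambda_n(\mu_0)$ by the shear $v_2\mapsto v_2-\{\dot\alpha\cdot h+o(1)\}v_1$. Letting $L\to\infty$ in Proposition 3 gives

$$n^{7/4}\|\Delta_n(\cdot,\mu_0+n^{-1/2}h)\|^2=V_n(\dot\alpha\cdot h)+o(1),\tag{2.9}$$

uniformly for bounded $h$. Since $E_\mu\|\hat K_E-E_n(\cdot,\mu)\|^2=O(n^{-2})$, the second assertion of (2.7) follows.

Now choose $\mu=\mu_0+n^{-1/2}h$ so that $V_n(\dot\alpha\cdot h)=V_n^*-o(1)$ and $\mu^t\in B_n(\mu_0,c)$ for $0\le t\le1$. Put

$$Z_t=n^{7/8}\{K_n(\cdot,\mu^t)-E_n(\cdot,\mu)\},\qquad \bar Z=\int_0^1Z_t\,dt.$$

By (2.9), $\|Z_t\|^2=V_n^*+o(1)$. By (2.4), each term of $Y_L(x,\mu^t)$ has $t$-average $o(1)$. Proposition 3 therefore gives $\|\bar Z\|\to0$. Consequently, uniformly over all functions $y$,

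$$\int_0^1\|y-Z_t\|^2dt=V_n^*+\|y-\bar Z\|^2+o(1).$$

On the event $\Omega_n=\{|\bar X-\mu|\le n^{-1/2}\log n\}$, the likelihood ratio of $\mu^t$ to $\mu$ is $1+o(1)$ uniformly. Averaging the risk over $t$ shows that every estimate satisfies

$$n^{7/4}\sup r_2\ge\{1-o(1)\}\Big(V_n^*+E_\mu\big[\|n^{7/8}\{\hat K-E_n(\cdot,\mu)\}-\bar Z\|^2;\ \Omega_n\big]\Big).\tag{2.10}$$

This completes (2.7).

For the bootstrap, restrict the expectation in (2.10) to $n^{1/2}|\bar X-\mu|\le R$. There, by (2.9), the squared norm equals $V_n(\dot\alpha\cdot h+\dot\alpha\cdot n^{1/2}(\bar X-\mu))+o(1)$. Term by term in (2.6),

$$V_n(z+z')+V_n(z-z')\ge2V_n(z)e^{-z'^2/(2\tau^2)}.$$

Apply the central limit theorem, use the symmetry of the normal limit, and let $R\to\infty$. The expectation is at least $V_n^*\,E e^{-Z'^2/(2\tau^2)}-o(1)$, where $Z'\sim N(0,\dot\alpha^T\Sigma\dot\alpha)$. This is (2.8). ∎

**REMARKS.**

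(a) A sequence of the required kind exists whenever $\alpha(\mu_0)$ is irrational. If $l/q$ is a continued fraction convergent and $n=q^4$, then $\Lambda_n$ has a primitive vector of length between $1$ and $\sqrt2$, so $\lambda_n\ge1/\sqrt2$. The bootstrap thus fails to be asymptotically minimax at every such point, by a factor that does not depend on $c$.

(b) Since $v_1v_2=q(l-q\alpha)$, the theorem holds along all integers if $\alpha(\mu_0)$ is badly approximable.

### 2.4 The error at a typical parameter

The risk in (2.7) keeps fluctuating with $\Lambda_n$. A limit appears when the parameter is drawn at random.

**ASSUMPTION 2.** One of the following holds.

(i) $d=2$, and $\mu$ has a density on a connected open set where Assumption 1 holds. The Jacobian of $\mu\mapsto(\alpha,f'')$ is nonzero almost everywhere.

(ii) $d\ge2$, the parameter is $g_\omega(y)=g(y)+\omega\cdot y$, and $A$ depends smoothly on $\omega\in\mathbb R^d$. The pair $(\mu,\omega)$ has a density on a connected open set where Assumption 1 holds for $g_\omega$.

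In case (ii), all quantities refer to $g_\omega$. The log odds ratio satisfies (i) on either side of the diagonal. Indeed, the Jacobian is analytic, and by (1.2) $f''$ has nonzero derivative along the line $\mu_1+\mu_2=1$, on which $\alpha=-1$.

Let $\Lambda$ be a Haar distributed lattice of determinant one in $\mathbb R^d$. We use the equidistribution of expanding horospheres (Marklof and Strömbergsson, 2010, Section 5): *if $\alpha$ has a density, then $(\alpha,\Lambda_n)$ converges in law to $(\alpha,\Lambda)$, with $\Lambda$ independent of $\alpha$.* In particular,

$$\lim_{\delta\to0}\limsup_nP(\lambda_n<\delta)=0.\tag{2.11}$$

Attach independent uniform variables $U_v$ on $[0,1]$ to the primitive vectors of $\Lambda$, and set

$$Z=\sum_{v\text{ primitive},\ v_1>0}\frac{e^{-|v'|^2/(2v_1^2)}}{v_1^{(d+1)/2}}\ \sum_{j\ge1}\frac{\sin2\pi(jU_v+\sigma/8)}{j^{(d+1)/2}}.\tag{2.12}$$

Given $\Lambda$, the outer terms are independent, centered and nonconstant, with summable variances. So $Z$ is finite and nondegenerate. Let $\mathcal B$ be the absolute determinant of the Hessian of $g$ bordered by its gradient, and put

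$$\mathcal C=2(2\pi)^{-1-d/2}\,(\mathcal B/s^{d+1})^{1/(2d)}\,(\det\Sigma)^{(1-d)/(4d)}.$$

**PROPOSITION 4.** *Under Assumption 2, for every $x$ and $\epsilon>0$,*

$$\lim_{L\to\infty}\limsup_nP\{|n^\gamma\Delta_n(x,\mu)-Y_L(x,\mu)|>\epsilon\}=0.$$

**THEOREM 4.** *Suppose Assumption 2 holds and the root is studentized. Fix $x$.*

*(a) The ratio $n^\gamma\{K_n(x,\mu)-E_n(x,\mu)\}/(\mathcal Ce^{-x^2/2})$ converges in law to $Z$.*

*(b) Suppose also that $p_j\equiv0$ for $1\le j\le2\gamma-1$, which is no restriction when $d=2$. Then (a) holds with $\hat K_E(x)$ in place of $E_n(x,\mu)$. No estimate of $K_n(x,\mu)$, even one that is given $\omega$, has error $o_p(n^{-\gamma})$.*

**PROOF.** By approximation in $L^1$ and a partition of unity, we may assume that the density is smooth and supported in a small coordinate box. Use coordinates $(\alpha,\eta)$, where $\eta=\theta$ in case (i) and $\eta=(\mu,\partial_1g_\omega(\mu))$ in case (ii).

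At $\rho=\varepsilon=0$, the function $f^*(\alpha)$ has nonzero $\eta$-gradient. Also, the Hessian of $f^*$ at $\alpha$, which is $J=-(f'')^{-1}$, has a nonzero $\eta$-derivative almost everywhere. In case (i) this is assumed. In case (ii) it holds because $J$ is proportional to $\partial_1g_\omega$ when $\mu$ and $\alpha$ are fixed.

We show first that the phases of primitive vectors become independent and uniform. For $v$ in a compact subset of $\{v_1>0\}$, Taylor expansion gives

$$\Psi_k=nN\{v_1f^*(\alpha)+n^{-1/2}v'\cdot\nabla f^*(\alpha)\}+N\frac{v'^TJv'}{2v_1}+O(Nn^{-1/2}).\tag{2.13}$$

The term in braces is evaluated at $\rho=xn^{-1/2}$, $\varepsilon=n^{-1}$, and is linear in $v$. The error tends to zero.

Almost every $(\alpha,\Lambda)$ has the following two properties. First, no nonzero vector of $\Lambda$ has $v_1=0$. Second, for any finitely many distinct primitive vectors with $v_1>0$ and any integers $m_v$ not all zero, the function

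$$\eta\mapsto\sum m_v\,v'^TJv'/v_1\tag{2.14}$$

has nonzero gradient almost everywhere. To see the second, replace $J$ by a nonzero partial derivative at a fixed $(\alpha,\eta)$. The sum becomes a homogeneous rational function of a basis of $\Lambda$. Its terms have poles on distinct hyperplanes, so it is nonzero for almost every $\Lambda$. Fubini's theorem gives the claim.

The lattice $\Lambda_n$ depends only on $\alpha$. Take a deterministic sequence $(\alpha_n,\Lambda_n)$ converging to such a pair, and regard $\sum m_v\Psi_k$ as a function of $\eta$, omitting the error in (2.13).

- If $\sum m_vv\ne0$, this function divided by $nN$ converges in $C^2$ to a nonzero multiple of $f^*(\alpha)$.
- If $\sum m_vv=0$, the linear terms cancel exactly for large $n$, and the function divided by $N/2$ converges in $C^2$ to (2.14).

In both cases, integration by parts shows that $e(\sum m_v\Psi_k)$ integrates to $o(1)$ against any integrable function of $\eta$. By Weyl's criterion, the primitive phases modulo one converge in law to independent uniform variables, independent of $\eta$. Moreover $\Psi_{jk}=j\Psi_k$.

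Equidistribution now gives the limit law of $Y_L$. By Proposition 4, $n^\gamma\Delta_n$ converges in law, jointly with the parameter, to

$$2\sum_{v\text{ primitive},\,v_1>0}\ \sum_{j\ge1}\Gamma(x,jv)\sin2\pi(jU_v+\sigma/8).$$

To put this in the form (2.12), condition a $N(0,\Sigma)$ vector on the first equation of (2.2). This gives

$$G(x,\xi)=(2\pi)^{-1-d/2}(\det\Sigma\,|\det f''|)^{-1/2}e^{-x^2/2}e^{-|B(\xi-\xi_0)|^2/2},$$

for a vector $\xi_0$ and a matrix $B$ with $1/\det B=|\det f''|(\det\Sigma)^{1/2}\partial_1g/s$. The map $v\mapsto(\det B)^{-1/d}(v_1,B(v'-v_1\xi_0))$ has determinant one, so it preserves the law of $\Lambda$. Since $\mathcal B=|\det f''|(\partial_1g)^{d+1}$, part (a) follows.

Under the hypothesis of (b), $\hat K_E(x)-E_n(x,\mu)=o_p(n^{-\gamma})$. This proves the first assertion of (b).

Suppose that some estimate had error $o_p(n^{-\gamma})$. Let $t,t'$ be independent and uniform on $[0,1]$. Replacing $\mu$ by $\mu^t$, with the data unchanged, alters the joint law of parameter and data by $o(1)$ in total variation. It follows that

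$$\Delta_n(x,\mu^t)-\Delta_n(x,\mu^{t'})=o_p(n^{-\gamma}).\tag{2.15}$$

Choose $\delta$ so that $P(\lambda_n\ge\delta)\ge\frac12$ for large $n$. On this event, (2.4) approximates $Y_L(x,\mu^t)$ as closely as we wish by a trigonometric polynomial $p(t)$ whose coefficients have moduli $\Gamma(x,v)$. For all large $L$, one coefficient has modulus at least $c_1$, and $\int p^2\le C_1$, with positive constants independent of $L$.

Thus $|p(t)-p(t')|$ has mean at least $c_1$ and second moment at most $2C_1$. By the Paley–Zygmund inequality, it is at least $c_1/2$ with probability at least $c_1^2/(8C_1)$. For large $L$, this and Proposition 4 contradict (2.15). ∎

**REMARKS.**

(a) The hypothesis of (b) is met after finitely many Cornish–Fisher corrections.

(b) Some genericity of $g$ is needed when $d\ge5$. Take $g(y)=|y|^2$, the Wald root and $x=0$. The event $R_n\le0$ does not change while $n^2|\mu|^2$ stays between consecutive integers. Across such a radial interval $K_n$ changes by order $n^{-3/2}$, while $E_n$ changes by $O(n^{-5/2})$. So $\Delta_n$ is not $O_p(n^{-\gamma})$.

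(c) I do not know whether the exceptional sample sizes in Theorem 2 can be removed. No Kolmogorov upper bound is claimed for $d\ge3$. Parameters with flat level surfaces, such as a difference or ratio of two proportions, are excluded by Assumption 1.

## 3. Edgeworth remainders

### 3.1 Harmonics

By Hoeffding's inequality, $\Delta_n=O(n^{-d})$ for $|x|\ge\log n$. So assume $|x|\le2\log n$. All bounds are uniform for $\mu$, and $\omega$ if present, in a small compact neighborhood. The exponent $m$ is arbitrarily large.

Put $u=n^{-1/2}(z-n\mu)$. The local Edgeworth theorem (Bhattacharya and Rao, 1976, Section 22) states that, uniformly in $z\in\mathbb Z^d$,

$$P_\mu(n\bar X=z)=n^{-d/2}\varphi_\Sigma(u)\Big\{1+\sum_{j=1}^{2d}n^{-j/2}P_j(u,\mu)\Big\}+O(n^{-(3d+1)/2}).$$

The $P_j$ are polynomials in $u$ with coefficients smooth in $\mu$. The theorem is uniform in $\mu$ here because the support is a fixed finite set whose masses are bounded below.

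Let $\chi$ be a smooth cutoff, equal to one on the unit ball and zero outside the ball of radius two. Multiply the main term by $\chi(u/\log n)$ and call the result $W(z)=n^{-d/2}w(u)$. For large $n$, $W\ge0$. With $b=b(z')=nf(z'/n;g(\mu),xn^{-1/2},n^{-1})$,

$$K_n(x,\mu)=\sum_{z'}\sum_{z_1\le b(z')}W(z)+O(n^{-d}).$$

Let $\psi(t)=\frac12-t+\lfloor t\rfloor$, whose Fourier series is $\sum_{q\ne0}e(qt)/(2\pi iq)$. Euler's summation formula reads

$$\sum_{z_1\le b}W=\int_{-\infty}^bW\,dz_1+\psi(b)W(b,z')-\int_{-\infty}^b\psi\,\partial_1W\,dz_1.\tag{3.1}$$

The first term is smooth on the scale $n^{1/2}$. By Poisson summation, its sum over $z'$ equals its integral up to $O(n^{-m})$. That integral is $E_n+O(n^{-d})$, by changing variables from $u_1$ to the root and expanding (Bhattacharya and Ghosh, 1978, Lemma 2.1).

Inserting the Fourier series in the other two terms gives

$$\Delta_n=\sum_{q\ne0}D_q+O(n^{-d}),\qquad D_q=\frac{n^{-d/2}}{2\pi iq}\sum_{z'}a_q(u')\,e(qb(z')),\tag{3.2}$$

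where $u_1^*=n^{-1/2}(b-n\mu_1)$ and

$$a_q(u')=w(u_1^*,u')-\int_0^\infty\partial_1w(u_1^*-t,u')\,e(-qn^{1/2}t)\,dt.$$

The symmetric partial sums in (3.2) are bounded, and the identity holds whenever no relevant $b(z')$ is an integer. Also $D_{-q}=\overline{D_q}$.

Call a family of functions *amplitudes* if they vanish for $|u'|>2\log n$ and all their derivatives in $(u',x,\mu,\omega)$, including order zero, are $O\{(1+|u'|+|x|)^{-m}\}$. Since

$$u_1^*=-\alpha\cdot u'+xs/\partial_1g+O(n^{-1/2}\log^2n),$$

with polynomially bounded derivatives, $w(u_1^*,u')$ is an amplitude. Two integrations by parts show that $qn^{1/2}\{a_q-w(u_1^*,u')\}$ is also an amplitude.

We also need a truncated form of (3.2) that holds everywhere. By Vaaler (1985), for $H\ge1$ there are real trigonometric polynomials $\psi^-\le\psi\le\psi^+$ of degree at most $H$ with $\int_0^1|\psi^\pm-\psi|\le1/H$. Use them in the middle term of (3.1), and truncate the absolutely convergent series for the last term. For $H\le n^{1/2}$,

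$$\sum_{0<|q|\le H}D_q^--\frac{C}{Hn^{1/2}}\ \le\ \Delta_n\ \le\ \sum_{0<|q|\le H}D_q^++\frac{C}{Hn^{1/2}}.\tag{3.3}$$

Here $D_q^\pm$ is $D_q$ with $a_q$ replaced by $a_q+(c_q^\pm-1)w(u_1^*,u')$. The numbers $c_q^\pm=1+O(|q|/H)$ depend only on $q$ and $H$.

**LEMMA.** *For $1\le q\le n^{1/2}$,*

$$n^\gamma D_q=\sum_{l}\Big[-i\,\Gamma(x,v)\,e(\Psi_k+\sigma/8)+O\big\{(q^{-1}+n^{-1/3})\,v_1^{-(d+1)/2}(1+|\xi|)^{-m}\big\}\Big].$$

*For $q\le H$ the same holds for $D_q^\pm$, with $c_q^\pm\Gamma$ in place of $\Gamma$.*

**PROOF.** Poisson summation in $z'$ gives

$$D_q=\frac{n^{-1/2}}{2\pi iq}\sum_l\int a_q(u')\,e(q\phi(u'))\,du',\qquad \phi=b+l\cdot z'/q.$$

For $|u'|=O(\log n)$,

$$\nabla\phi=\ell(u')+O(n^{-1/2}\log^2n),\qquad \ell(u')=f''u'+x\,\partial_\rho\nabla f+\xi.$$

The Hessian of $\phi$ is $f''+O(n^{-1/2}\log n)$, and its higher derivatives are $O(n^{-1/2})$.

Use a partition of unity on unit scale. A piece centered at $u_0$, with $|\ell(u_0)|$ larger than a fixed constant, contributes

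$$O\{(q|\ell(u_0)|)^{-m}(1+|u_0|+|x|)^{-m}\}$$

to the integral, by integration by parts. Since $1+|\xi|\le C(1+|\ell(u_0)|)(1+|u_0|+|x|)$, these pieces together fall within the stated error.

The remaining pieces are bounded in number and lie near the stationary point $u_c$. On them $a_q$ and its derivatives are $O\{(1+|\xi|)^{-m}\}$. By stationary phase (Hörmander, 1983, Theorem 7.7.5), their total is

$$q^{-(d-1)/2}\big[|\det\phi''(u_c)|^{-1/2}a_q(u_c)\,e(\Psi_k+\sigma/8)+O\{q^{-1}(1+|\xi|)^{-m}\}\big].$$

By (2.2), $a_q(u_c)=\varphi_\Sigma(u(x,\xi))+O\{n^{-1/3}(1+|\xi|)^{-m}\}$. If there are no such pieces, then $|u'(x,\xi)|\ge\log n$, and the Gaussian main term is itself within the error. ∎

Two consequences will be used. The values of $\xi$ for a given $q$ are at least one apart, so the Cauchy–Schwarz inequality gives

$$|n^\gamma D_q^\pm|^2\le C\sum_l|v|^{-d-1}.\tag{3.4}$$

Next, summing the errors, with $q^{-1}=(Nv_1)^{-1}$, shows that for fixed $L$ and $\lambda_n\ge\delta$,

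$$n^\gamma\sum_{0<|q|\le LN}D_q=Y_L+o(1).\tag{3.5}$$

The same holds for $D_q^\pm$ if $H/N\to\infty$.

**PROOF OF PROPOSITION 1.** Insert (3.2), which holds for almost every $t$. The smooth term $E_n$ contributes $O(T^{-m})$ to the integral.

On the support of the amplitudes, $\partial_tb=1+O(n^{-1/2}\log n)$, and the higher $t$-derivatives of $b$ are $O(n^{-1})$. Since $q\le n^{1/2-3/(8d)}$, the phase $\tilde qb-qt$ has derivative at least $|\tilde q-q|/2$ in absolute value whenever $\tilde q\ne q$. Integration by parts bounds the contribution of $D_{\tilde q}$ by $O\{(T|\tilde q-q|)^{-m}\}$, and these bounds have a negligible sum.

For $D_q$ use the lemma. Every $l$ except the given one has $|\xi|\ge n^{3/(8d)}-2$ and is negligible. For the given $l$, (2.4) applies with error $O(qTn^{-1/2})=o(1)$. ∎

### 3.2 Mean-square bounds

**PROOF OF PROPOSITION 3.** Take $H=n^{2/5}$, and let $q\ne\tilde q$ be nonzero integers of absolute value at most $H$. A term in the product of the $q$th harmonic with the conjugate of the $\tilde q$th has phase

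$$\Theta=qb(z')-\tilde qb(\tilde z').\tag{3.6}$$

Its $x$-derivative is

$$n^{1/2}\{(q-\tilde q)s/\partial_1g+O(Hn^{-1/2}\log n)\},$$

and its higher $x$-derivatives are $O(H)$. By integration by parts, distinct harmonics are orthogonal up to $O(n^{-m})$ for the weight $\chi(x/\log n)\varphi(x)$. With this weight, (3.4) bounds the mean square of

$$n^{7/8}\sum_{LN<|q|\le H}D_q^\pm\tag{3.7}$$

by $C\sum_{|v|>L}|v|^{-3}+o(1)\le C_\delta/L+o(1)$.

The term $C/(Hn^{1/2})$ in (3.3) is $o(n^{-7/8})$. Together with (3.5), this proves the first assertion. The second follows from (3.5), the same orthogonality and the lemma. ∎

**PROOF OF PROPOSITION 4.** As before, assume that the density is smooth with small support.

In case (i), fix $\alpha$, and hence $\Lambda_n$, and integrate over $\theta$. Take $H=n^{2/5}$ again. For $q\neq\tilde q$, the phase (3.6) has $\theta$-derivative $n\{(q-\tilde q)/\partial_1g+o(1)\}$, and its higher derivatives are $O(nH)$. Each $\theta$-derivative of an amplitude at fixed $z'$ costs a factor $O(n^{1/2})$. So distinct harmonics are again orthogonal up to $O(n^{-m})$. The bound on (3.7) therefore holds on $\{\lambda_n\ge\delta\}$. Conclude by (3.3), (3.5) and (2.11).

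In case (ii), fix $\mu'$ and $\partial_1g_\omega(\mu)$, and integrate over $(\mu_1,\alpha)$. Now $u'$ is fixed, so differentiating an amplitude costs nothing. In every $C^j$ norm with respect to $(\mu_1,\alpha)$,

$$b(\tilde z')/n=\mu_1+o(1),\qquad b(z')-b(\tilde z')=-(z'-\tilde z')\cdot\alpha+o(|z'-\tilde z'|).$$

Put $F=n|q-\tilde q|+|q|\,|z'-\tilde z'|$. For arbitrary nonzero $q,\tilde q$, in the same norms,

$$\Theta=n(q-\tilde q)\mu_1-q(z'-\tilde z')\cdot\alpha+o(F).$$

By integration by parts, the expectation of the corresponding term is

$$O\{n^{-d}|q\tilde q|^{-1}(1+|u'|)^{-m}(1+F)^{-m}\}.$$

Sum first over $(\tilde q,\tilde z')$ and then over $(q,z')$. This gives

$$E\Big|\sum_{|q|>LN}D_q\Big|^2\le Cn^{-d}\,n^{(d-1)/2}\sum_{|q|>LN}q^{-2}\le\frac{C'n^{-2\gamma}}L.$$

Identity (3.2) holds almost surely. Combine it with (3.5) and (2.11). ∎

### 3.3 A uniform bound in two dimensions

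**PROOF OF PROPOSITION 2.** Let $P$ be a power of two and $P\le n<2P$. Fix a small $\epsilon>0$, and let $\lesssim$ denote inequality up to a factor $CP^{O(\epsilon)}$. Put

$$\alpha_0=\alpha(\mu_0),\qquad H=P^{3/8},\qquad \vartheta=P^{-1/2+\epsilon}.$$

*Reduction to an exponential sum.* Apply (3.3) and the lemma. The truncation error is $O(n^{-7/8})$. Terms with $|l/q-\alpha_0|>\vartheta$ are negligible, because $|\xi|\ge P^\epsilon/2$ for them.

For almost every $\alpha_0$ and all large $P$, each remaining fraction $l/q$ has reduced denominator greater than $P^{1/4-\epsilon}$. For dyadic $Q$ between $\frac12P^{1/4-\epsilon}$ and $H$, let $\mathcal S$ be the set of $(q,l)$ having this last property and satisfying

$$Q\le q<2Q,\qquad |l/q-\alpha_0|\le\vartheta.$$

Put $M=Q^2\vartheta$, so that $1\lesssim M\le Q$.

The mean of $\#(\mathcal S+\mathcal S)$ over $\alpha_0$ in a unit interval is $O(M)$, because $\mathcal S+\mathcal S$ lies in the same sector with $q<4Q$. By Markov's inequality and the Borel–Cantelli lemma, for almost every $\alpha_0$, all large $P$ and all $Q$,

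$$\#\mathcal S\le\#(\mathcal S+\mathcal S)\lesssim M.\tag{3.8}$$

Expand $f^*$ about $\alpha_0$, and let $J=-1/f''$ be evaluated at $\mu_0$. Uniformly in $x$ and $\mu$,

$$\Psi_k=\tfrac12nJ\,l^2/q+(\text{a linear form in }k)+O(PQ\vartheta^3),\qquad k\in\mathcal S.$$

This error and the errors in the lemma contribute $\lesssim MQ^{-3/2}\cdot QP^{-1/2}\lesssim P^{-7/16}$ to $n^{1/2}\Delta_n$.

Next regard $G(x,\xi)$ as a function of $(q/Q,\ (l-q\alpha_0)/(Q\vartheta))$, a pair which is linear in $k$. After multiplication by a fixed smooth cutoff, its derivatives up to order three are $\lesssim1$. By Fourier inversion, it is a superposition of linear phases with total mass $\lesssim1$.

The block $\mathcal S$ therefore contributes $\lesssim Q^{-3/2}\sup_y|S_n(y)|+P^{-7/16}$ to $n^{1/2}\Delta_n$, where

$$S_n(y)=\sum_{k\in\mathcal S}\beta_q\,e(\tfrac12nJ\,l^2/q+k\cdot y),\qquad y\in[0,1]^2.$$

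There is one such sum for each sign in (3.3). The coefficients $\beta_q$ are bounded and, for given $P$ and $Q$, do not depend on $n$, $x$ or $\mu$. Since $Q^{-3/2}M^{3/4}=\vartheta^{3/4}\lesssim P^{-3/8}$, it suffices to prove

$$\frac1P\sum_{P\le n<2P}\sup_y|S_n(y)|^4\lesssim M^3.\tag{3.9}$$

Indeed, Markov's inequality then gives $\sup|\Delta_n|\lesssim P^{-7/8}$ for all but a proportion $O(P^{-\epsilon}\log P)$ of these $n$. Letting $\epsilon$ decrease slowly to zero produces the set of density one.

*The fourth moment.* Apply the Cauchy–Schwarz inequality to the Fourier coefficients of $S_n^2$. This gives

$$\sup|S_n|^4\le\#(\mathcal S+\mathcal S)\int|S_n|^4dy.$$

For a quadruple in $\mathcal S$ with $k_1+k_2=k_3+k_4$, put

$$\Xi=\frac{l_1^2}{q_1}+\frac{l_2^2}{q_2}-\frac{l_3^2}{q_3}-\frac{l_4^2}{q_4}.$$

Replacing each $l_j$ by $l_j-q_j\alpha_0$ leaves $\Xi$ unchanged, so $|\Xi|\le4Q\vartheta^2=o(1)$. Summing the geometric series in $n$ bounds the average of $\int|S_n|^4$ by a constant times

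$$\mathcal N(\alpha_0)=\sum\min\{1,(P|\Xi|)^{-1}\},$$

the sum being over these quadruples. This function has period one in $\alpha_0$. By (3.8) and the Borel–Cantelli lemma, (3.9) holds for almost every $\alpha_0$ once $\int_0^1\mathcal N\lesssim M^2$.

A given quadruple occurs for a set of $\alpha_0$ of measure at most $2\vartheta$. It therefore remains to show that

$$\sum\min\{1,(P|\Xi|)^{-1}\}\lesssim MQ^2.\tag{3.10}$$

The sum now runs over all quadruples with $k_1+k_2=k_3+k_4$ and $Q\le q_j<2Q$ whose slopes $l_j/q_j$ lie in $[-1,2]$, are within $2\vartheta$ of each other, and have reduced denominators above $P^{1/4-\epsilon}$.

*Quadruples with two parallel vectors.* Let $k_0=(q_0,l_0)$ be the primitive vector in the common direction. For given $q_0$ there are $O(q_0)$ choices of $l_0$ and $O(Q^2/q_0^2)$ choices of the two multiples.

A third vector $k$ has $|\det(k_0,k)|\le4q_0Q\vartheta$, and each value of this determinant allows $O(Q/q_0)$ vectors. So there are $O(Q/q_0+M)\lesssim M$ choices for it. The fourth vector is then determined. Summing over $q_0$ gives $\lesssim MQ^2$ quadruples.

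*The other quadruples.* Put $(q_+,l_+)=k_1+k_2$ and

$$d_1=\det(k_1,k_2),\qquad d_2=\det(k_3,k_4),\qquad d_3=\det(k_1,k_3).$$

These integers are nonzero and $O(M)$. So are $d_1-d_3=\det(k_1,k_4)$ and $d_2+d_3=\det(k_3,k_2)$.

The vectors $\mathbf q=(q_1,q_3,q_+)$ and $\mathbf l=(l_1,l_3,l_+)$ have cross product $(d_2,-d_1,d_3)$. In particular $d_2q_1-d_1q_3+d_3q_+=0$. Use this relation together with

$$\frac{l_1^2}{q_1}+\frac{l_2^2}{q_2}=\frac{l_+^2}{q_+}+\frac{d_1^2}{q_1q_2q_+}$$

and its analogue for $k_3,k_4$. The result is

$$\Xi=\frac{A_1q_3-A_2q_1}{q_1q_2q_3q_4},\qquad A_1=d_1(d_1-d_3),\quad A_2=d_2(d_2+d_3).\tag{3.11}$$

Thus, once the determinants are fixed, smallness of $\Xi$ is a linear condition.

Fix $d_1,d_2,d_3$, with greatest common divisor $h$, and count the quadruples with $|\Xi|\le\delta$. Write $\mathbf q=j\mathbf p$ with $\mathbf p$ primitive; then $j$ divides $h$. The cross product determines $\mathbf l$ up to an integer multiple of $\mathbf p$. The bound on the slopes leaves $O(j)$ choices of $\mathbf l$.

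The first two coordinates of $\mathbf p$ determine $\mathbf p$. They form a primitive vector of the lattice

$$\{y\in\mathbb Z^2:\ d_2y_1\equiv d_1y_2\pmod{d_3}\},$$

which has determinant $|d_3|/h$. By (3.11), this vector lies in

$$\{y\in[0,2Q]^2:\ |A_1y_2-A_2y_1|\le16\delta Q^4\}.$$

This set is convex, contains the origin, and has area $O(\delta Q^5|A_1A_2|^{-1/2})$.

Order the primitive vectors in the set by angle. Consecutive ones form nonoverlapping triangles with the origin, each of area at least $|d_3|/(2h)$. The number of quadruples with the given determinants is therefore

$$\lesssim h\Big(1+\frac{h\,\delta Q^5}{|d_3|\,|A_1A_2|^{1/2}}\Big).$$

Now write $d_i=hd_i'$ and sum over $h$ and the $d_i'$. The first term gives $\sum_hh(M/h)^3\lesssim M^3$. In the second, the powers of $h$ combine to $1/h$, and the Cauchy–Schwarz inequality gives

$$\sum_{d_1'}|d_1'(d_1'-d_3')|^{-1/2}=O(\log P),$$

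with the same bound for the sum over $d_2'$. The sums over $d_3'$ and $h$ are also logarithmic. So the number of these quadruples with $|\Xi|\le\delta$ is $\lesssim M^3+\delta Q^5$.

Finally, sum over dyadic $\delta$ between $1/P$ and $1$, with weight $(P\delta)^{-1}$. The contribution to (3.10) is

$$\lesssim M^3+Q^5/P\le M^3+QM^2\le2MQ^2.$$

This proves (3.10) and the proposition. ∎
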